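# EXACT IMAGE RECOVERY FROM KRONECKER PRODUCT MEASUREMENTS WITH A CONSTANT FRACTION OF OUTLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed $N\times N$ image is measured by $A_1\otimes A_2$, where each factor consists of about $n$ randomly selected rows of the discrete cosine matrix. Suppose that its gradient is supported on $s$ pixels, with at most $d$ in any row or column, and that this support has additive energy $E$. We prove exact recovery up to an additive constant, with probability tending to one. For clean data, isotropic TV minimization succeeds if $n\gtrsim(d+\sqrt s)\log^2N$. If a constant fraction of the data are outliers at random positions, $\ell_1$–TV minimization succeeds if $n\gtrsim(d+E^{1/3})\log^3N$. The fraction may be any number below $1/2$ for arbitrary outlier values, and any number below $1$ for random signs. For piecewise constant images with anti-aliased edges of non-vanishing curvature, we show that $n\gtrsim\sqrt N\log^3N$ suffices and that $\ell_1$–TV minimization needs $n\gtrsim\sqrt N$.

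## 1. Introduction

An image whose gradient has $s$ non-zero entries can be reconstructed from a number of Fourier coefficients which exceeds $s$ only by logarithmic factors, cf. [4, 18, 2]. In these results the frequencies are scattered at random over the plane. A separable device applies one matrix to the rows of the image and another to its columns, so its frequencies form a product set. Popilka, Setzer and Steidl [20] observed numerically that the Shepp–Logan phantom is restored well from such data even if some of them are outliers. We ask how many measurements this takes and how many outliers can be tolerated.

Let $I:=\{0,\dots,N-1\}$, $\delta_1:=(1,0)$ and $\delta_2:=(0,1)$. For an image $x:I^2\to\mathbb R$ we set
$$\mathcal Dx(z):=\big(x(z+\delta_1)-x(z),\;x(z+\delta_2)-x(z)\big),\qquad \|x\|_{\rm TV}:=\sum_z|\mathcal Dx(z)|,$$
where $|\cdot|$ is the Euclidean norm and differences which leave the grid are zero. The cosine basis is
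$$\phi_0:=1,\qquad \phi_j(t):=\sqrt2\cos\frac{\pi j(2t+1)}{2N}\quad(j\ge1),\qquad \varphi_k:=\phi_{k_1}\otimes\phi_{k_2},$$
and we write $\hat x(k):=\langle x,\varphi_k\rangle$.

A *random set of density* $a$ contains each element of $I$ independently with probability $a$. Let $\Omega_1,\Omega_2$ be independent random sets of density $n/N$, where $n\le N$, and put
$$\Omega:=(\Omega_1\times\Omega_2)\setminus\{0\},\qquad Ax:=(\hat x(k))_{k\in\Omega}.$$
Up to a factor $N$, this is the matrix $A_1\otimes A_2$ of [20], with $n$ rows per factor on average. We omit $k=0$, which carries only the mean gray value. Accordingly, a minimization problem *recovers* $x_0$ if its solutions are exactly the images $x_0+\text{const}$.

The data are $b:=Ax_0+e$. The vector $e$ is supported on a set $O$ which contains each $k\in\Omega$ independently with probability $\rho$. We allow two kinds of outliers.

- **(O1)** We have $\rho<1/2$. The values of $e$ are arbitrary and may depend on $x_0$, $\Omega$ and $O$.
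- **(O2)** We have $\rho<1$ and $\sigma_ke(k)\ge0$, where the $\sigma_k$ are fair signs, independent of each other and of $\Omega,O$. The magnitudes are arbitrary.

Replacing a measurement by $\min Ax_0$ or $\max Ax_0$ according to a coin toss is an instance of (O2). For $e=0$ we consider
$$(\mathrm P_{\rm TV})\qquad \arg\min_x\|x\|_{\rm TV}\quad\text{s.t.}\quad Ax=b,$$
and otherwise the problem proposed in [20],
$$(\mathrm P_{1,\rm TV})\qquad \arg\min_x\ \mathcal J(x),\qquad \mathcal J(x):=\|b-Ax\|_1+\lambda\|x\|_{\rm TV}.$$

For $S\subset I^2$ let $s:=|S|$, let $d$ be the largest number of points of $S$ in a row or column, and let
$$E:=\#\{(z,z',z'',z''')\in S^4:\ z+z'=z''+z'''\}$$
be the additive energy. With $S=\operatorname{supp}\mathcal Dx_0$ we obtain the following sufficient conditions.

| Image | Outliers | Order of $n$ | Result |
|---|---|---|---|
| arbitrary | none | $(d+\sqrt s)\log^2N$ | Theorem 2.5 |
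| arbitrary | (O1) or (O2) | $(d+E^{1/3})\log^3N$ | Theorem 3.2 |
| anti-aliased edges of non-vanishing curvature | (O1) or (O2) | $\sqrt N\log^3N$ | Theorem 4.2 |

The last line is our main result. Such images have of the order of $N$ edge pixels, and they are recovered from $O(N\log^6N)$ separable measurements. For $(\mathrm P_{1,\rm TV})$ this is optimal up to the logarithm. Without anti-aliasing we prove only that $n\gtrsim N^{2/3}\log^{10/3}N$ suffices. In all statements the image is fixed before the frequencies are drawn. The parameter $\lambda=n\log^2N$ does not depend on the image.

The usual theory of Kronecker products does not give such bounds. The spark and the restricted isometry constants of a product are no better than those of its factors, cf. [12, 7]. This leads to $n\gtrsim s$, which excludes any undersampling once the image contains one long edge. For clean data, the closest result is due to Dasarathy et al. [6]. They recover matrices with $d$ non-zero entries per row and column for $n\gtrsim\sqrt{dN}\log N$, using sparse binary random factors. For the sampling of complete Fourier lines we refer to [3, 19]; sparsity per line already appears in [3].

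A constant fraction of outliers is treated in [8] for Gaussian matrices and in [23] for randomly modulated frames. For randomly selected Fourier rows, Nguyen and Tran [16] and Li [14] handle sparse signals with independent random signs, an assumption which image gradients do not satisfy. The uniform bounds of [1] require a number of measurements proportional to the product of the sparsity and the number of outliers. We know of no earlier recovery guarantee for $(\mathrm P_{1,\rm TV})$ with product sampling.

The difficulty is that $n^2$ frequencies arise from only $2n$ random choices. Averages over $\Omega$ therefore fluctuate like $n^{-1/2}$ rather than $n^{-1}$. We remove the harmful part of this fluctuation by weights which integrate exactly the cosines belonging to the most frequent distances between edge pixels. These weights are then used in the golfing scheme of Gross [10].

Section 2 develops the construction and treats clean data. Outliers are added in Section 3, and curved edges are studied in Section 4. Section 5 contains lower bounds and examples.

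## 2. TV Minimization

Throughout, $N$ is large, $x_0$ is not constant, $L:=\log N$, and $C,c$ are positive constants. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $N^{-a}$, where $a$ can be prescribed at the cost of the constants. We intersect polynomially many such events without comment.

We use two standard inequalities. If $X_k$ are independent centered vectors in a Euclidean space with $|X_k|\le\beta$ and $\sum\mathbb E|X_k|^2\le\sigma^2$, then Bernstein's inequality gives $|\sum X_k|\le C(\sigma\sqrt L+\beta L)$ w.o.p., cf. [17]. If independent positive semidefinite matrices of order at most $N$ have norms at most $\beta$ and their sum has the identity as its mean, then the smallest eigenvalue of the sum is at least $1/2$ except with probability $Ne^{-1/(8\beta)}$, cf. [22].

A *field* is a map $p=(p^1,p^2):I^2\to\mathbb R^2$ with $p^i(z)=0$ for $z_i=N-1$. Let
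$$\tilde\phi_j(t):=\sqrt2\sin\frac{\pi j(t+1)}N,\qquad \psi_k^1:=\tilde\phi_{k_1}\otimes\phi_{k_2},\qquad \psi_k^2:=\phi_{k_1}\otimes\tilde\phi_{k_2},$$
and $\hat p^i(k):=\langle p^i,\psi^i_k\rangle$. With $g_k^i:=-2\sin(\pi k_i/2N)$ and $\mu_k:=|g_k|$ we have
$$p^i=N^{-2}\sum_k\hat p^i(k)\psi_k^i,\qquad (\mathcal D\varphi_k)^i=g_k^i\psi_k^i,\qquad \widehat{\mathcal Dh}(k)=\hat h(k)\,g_k,\tag{1}$$
and $2|k|/N\le\mu_k\le\pi|k|/N$.

For a function $F$ on $I$ or $I^2$ with values in a Euclidean space, let $MF$ be its mean and $\|F\|_{\rm av}:=(M|F|^2)^{1/2}$. Given $m\in[L,N]$, we put
$$\varepsilon:=L/m,\qquad [F]:=\sqrt\varepsilon\,\|F\|_{\rm av}+\varepsilon\|F\|_\infty .$$
A space $V$ of real functions on $I$ is *admissible* if $\varepsilon\|F\|_\infty^2\le c_0\|F\|_{\rm av}^2$ for $F\in V$, where $c_0\le1$ is a small constant. The choice $V=\{0\}$ suffices until Section 4. The following quadrature rule uses a least squares fit as a control variate, as in [15].

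**Lemma 2.1.** *Let $V$ be admissible and let $\Lambda,\Lambda'$ be independent random sets of density $m/N$. There are weights $w(k)$, determined by these sets, supported on $\Lambda\cup\Lambda'$ and bounded by $C/m$, such that*
$$\Delta F:=\sum_kw(k)F(k)-MF$$
*vanishes on $V$ w.o.p. and satisfies $|\Delta F|\le C[F]$ w.o.p. for every fixed vector-valued $F$.*

*Proof.* Let $QF:=m^{-1}\sum_{k\in\Lambda}F(k)$, and define $Q'$ likewise with $\Lambda'$. By Bernstein's inequality both approximate $MF$ within $C[F]$ w.o.p. The matrix inequality, applied in an orthonormal basis of $V$ with $\beta=c_0/L$, gives $Q'F^2\ge\frac12\|F\|_{\rm av}^2$ on $V$ w.o.p.

Let $\Pi$ be the least squares projection onto $V$ with respect to $Q'$, acting componentwise. Define $w$ by
$$\sum_k w(k)F(k)=Q(F-\Pi F)+M\Pi F.$$
Then $\Delta F=(Q-M)(F-\Pi F)$, which vanishes on $V$. By admissibility and Bernstein's inequality for $|F|^2$, w.o.p.
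$$[\Pi F]^2\le4\varepsilon\|\Pi F\|_{\rm av}^2\le8\varepsilon\,Q'|F|^2\le C[F]^2 .$$
Conditioning on $\Lambda'$ now gives $|\Delta F|\le C[F]$ w.o.p.

Finally, $w(k)=Q1_{\{k\}}-(Q-M)F_k$ with $F_k:=\Pi1_{\{k\}}$, and $F_k=0$ for $k\notin\Lambda'$. From
$$\tfrac12\|F_k\|_{\rm av}^2\le Q'F_k^2=Q'(1_{\{k\}}F_k)\le\frac{\|F_k\|_{\rm av}}{m\sqrt\varepsilon}$$
we get $[F_k]\le4/m$. Hence $|w(k)|\le C/m$ for all $k$ w.o.p. If this bound or the matrix inequality fails, we set $w:=0$. □

Take two independent rules $w^1,w^2$ of this kind, possibly with different spaces $V$. Put $w(k):=w^1(k_1)w^2(k_2)$ and
$$(Gp)^i:=\sum_kw(k)\hat p^i(k)\psi^i_k .$$
For a real function $F$ on $I^2$ we have
$$\sum_kw(k)F(k)-MF=\Delta_1F_1+\Delta_2F_2+(\Delta_1\otimes\Delta_2)F,\tag{2}$$
where $F_1(k_1)$ is the mean of $F$ over $k_2$, and $F_2(k_2)$ is its mean over $k_1$.

Let $\|F\|_{\rm line}$ be the largest $\|\cdot\|_{\rm av}$-norm of a row or column of $F$. Lemma 2.1, in its vector and its scalar form, shows that $\Phi(k_1):=\Delta_2F(k_1,\cdot)$ satisfies w.o.p.
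$$\|\Phi\|_{\rm av}\le C(\sqrt\varepsilon\|F\|_{\rm av}+\varepsilon\|F\|_{\rm line}),\qquad \|\Phi\|_\infty\le C(\sqrt\varepsilon\|F\|_{\rm line}+\varepsilon\|F\|_\infty).$$
Since $\Phi$ is independent of $w^1$, it follows that w.o.p.
$$|(\Delta_1\otimes\Delta_2)F|\le C\big(\varepsilon\|F\|_{\rm av}+\varepsilon^{3/2}\|F\|_{\rm line}+\varepsilon^2\|F\|_\infty\big).\tag{3}$$

**Lemma 2.2.** *Let $p$ be a fixed field supported on a set with parameters $s,d$. If $m\ge C(d+\sqrt s)L$, then $\|p-Gp\|_\infty\le\frac1{16}\|p\|_\infty$ w.o.p.*

*Proof.* Let $\|p\|_\infty=1$. By (1), the number $(Gp-p)^i(z)$ equals (2) for $F(k)=\hat p^i(k)\psi_k^i(z)$. By orthogonality,
$$F_1(k_1)=\phi_{k_1}(z_1)\sum_tp^i(t,z_2)\phi_{k_1}(t),$$
with $\tilde\phi$ in place of $\phi$ if $i=1$. Thus $\|F_1\|_{\rm av}\le C\sqrt d$ and $\|F_1\|_\infty\le Cd$, and the same holds for $F_2$. Moreover $\|F\|_\infty\le Cs$. Parseval's identity in two variables gives $\|F\|_{\rm av}\le C\sqrt s$, and in one variable it gives $\|F\|_{\rm line}\le C\sqrt{ds}$. Hence (2) is w.o.p. bounded by
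$$C\big(\sqrt{\varepsilon d}+\varepsilon d+\varepsilon\sqrt s+\varepsilon^{3/2}\sqrt{ds}+\varepsilon^2s\big),$$
which is as small as we wish if $\varepsilon(d+\sqrt s)$ is small. □

Fix $S\subset I^2$. A *block* is a product $B$ of two independent random sets with a common density in $[n/2N,\,n/N]$. A *representation* of a field $p$ on $B$ consists of a vector $q$ supported on $B\setminus\{0\}$ and a field $r$ such that
$$\langle p,\mathcal Dh\rangle=\sum_kq_k\hat h(k)+\langle r,\mathcal Dh\rangle\quad\text{for all }h,\tag{4}$$
$$\|r\|_\infty\le\tfrac16\|p\|_\infty,\qquad |r|\le N^{-20}\|p\|_\infty\ \text{ on }S.\tag{5}$$

Let $J:=\lceil10L\rceil$ and $m_j:=\frac n8(2^{-j}+1/J)$ for $1\le j\le J$. Since $\sum_j2m_j\le n/2$, we may assume that each factor of $B$ contains $2J$ independent random sets, two of density $m_j/N$ for each $j$. They yield independent operators $G_j$ whose weights $w_j$ are supported on $B$ and satisfy
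$$|w_j(k)|\le C4^j/n^2,\qquad \mathbb E|w_j(k)|\le C/N^2 .\tag{6}$$

**Algorithm 2.3.** *Input: a field $p_0=p$ and a function $\chi:I^2\to[0,1]$ with $\chi=1$ on $S$.*

1. *For $j=1,\dots,J$ compute $r_j:=p_{j-1}-G_jp_{j-1}$ and $p_j:=\chi r_j$.*
2. *Return $q_k:=\sum_jw_j(k)\,\hat p_{j-1}(k)\cdot g_k$ and $r:=p_J+(1-\chi)\sum_jr_j$.*

**Proposition 2.4.** *Let $p$ and $\chi$ be supported on a set with parameters $s,d$, and let $n\ge C(d+\sqrt s)L^2$. Then w.o.p. Algorithm 2.3 returns a representation of $p$ with $\|q\|_\infty\le C\|p\|_\infty$.*

*Proof.* We have $p=\sum_jG_jp_{j-1}+r$, so (4) follows from (1). The field $p_{j-1}$ is independent of $G_j$, and $m_j\ge n/(8J)$. Lemma 2.2 therefore gives $\|r_j\|_\infty\le8^{-j}\|p\|_\infty$ for all $j$ w.o.p. This implies (5). By (6) it also gives $\|q\|_\infty\le Csn^{-2}\|p\|_\infty$. □

Put $T(h):=\sum_{z\notin S}|\mathcal Dh(z)|$, and suppose that $n\ge C(d+\sqrt s)L^2$ for the parameters of $S$. Apply the proposition with $\chi=1_S$ to every coordinate unit field supported on $S$. Summing the resulting estimates and absorbing the terms with $N^{-20}$, we obtain w.o.p.
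$$\|h\|_{\rm TV}\le CN^2\big(\|Ah\|_1+T(h)\big)\quad\text{for all }h.\tag{7}$$

We call $p$ a *sign field* of $x_0$ if it is supported on $S$, $\|p\|_\infty\le1$, and $p\cdot\mathcal Dx_0=|\mathcal Dx_0|$ everywhere. In this case
$$\|x_0+h\|_{\rm TV}-\|x_0\|_{\rm TV}\ge\langle p,\mathcal Dh\rangle+T(h).\tag{8}$$

**Theorem 2.5.** *Let $s,d$ be the parameters of $\operatorname{supp}\mathcal Dx_0$, and let $b=Ax_0$. If $n\ge C(d+\sqrt s)\log^2N$ with a suitable absolute constant $C$, then $(\mathrm P_{\rm TV})$ recovers $x_0$ with probability at least $1-1/N$.*

*Proof.* Let $S=\operatorname{supp}\mathcal Dx_0$, and represent the sign field of $x_0$ by Proposition 2.4. If $Ah=0$, then (4), (5) and (7) show that the right-hand side of (8) is at least $T(h)/2$. By (7) this is positive unless $h$ is constant. □

## 3. $\ell_1$–TV Minimization

In this section and the next, $\lambda:=nL^2$ and constants may depend on $\rho$. Let $\kappa:=1-2\rho$ in case (O1) and $\kappa:=1-\rho$ in case (O2). We use the seminorm
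$$\|h\|_*:=\kappa\|Ah\|_1+\lambda T(h).$$
Whenever (7) holds, we have
$$\lambda N^{-17}\|h\|_{\rm TV}\le N^{-10}\|h\|_* .\tag{9}$$

Write each $\Omega_i$ as the union of two independent random sets $\Omega_i^+,\Omega_i^-$ of equal density. Then $\Omega$ is covered by the four blocks $\Omega_1^\pm\times\Omega_2^\pm$. Each of these blocks $B$ is independent of the opposite block $B'$, obtained by changing both signs. This allows us to control the outliers in $B$ by a representation on $B'$. With independent fair signs $\epsilon_k$, let
$$Y_B:=\sup_{\|h\|_*\le1}\Big|\sum_{k\in B\setminus\{0\}}\epsilon_k\hat h(k)\Big|\le\frac1\kappa .$$

The next proof uses the contraction principle in the way familiar from $\ell_1$ embeddings, cf. [21].

**Proposition 3.1.** *Assume that (7) holds w.o.p. and that*

*(i) with probability at least $1-C/L$, a sign field of $x_0$ has a representation on $\Omega_1\times\Omega_2$ with $\lambda\|q\|_\infty\le\kappa/6$;*

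*(ii) $\mathbb EY_B\le C/L$ for each of the four blocks.*

*Then, with probability at least $1-C/L$, problem $(\mathrm P_{1,\rm TV})$ recovers $x_0$ and*
$$\mathcal J(x_0+h)-\mathcal J(x_0)\ge\tfrac12\|h\|_*\quad\text{for all }h,\tag{10}$$
*simultaneously for all $e$ allowed by the outlier model.*

*Proof.* For $k\in\Omega\setminus O$ let $\zeta_k(t):=|t|$. For $k\in O$ let $\zeta_k(t):=-|t|$ in case (O1) and $\zeta_k(t):=-\sigma_kt$ in case (O2). Then
$$\|e-Ah\|_1-\|e\|_1\ge\sum_{k\in\Omega}\zeta_k(\hat h(k)).$$
Given $\Omega$, the $\zeta_k$ are independent 1-Lipschitz functions with $\zeta_k(0)=0$ and $\mathbb E\zeta_k(t)=\kappa|t|$. Let
$$Z:=\sup_{\|h\|_*\le1}\Big|\sum_{k\in\Omega}\zeta_k(\hat h(k))-\kappa\|Ah\|_1\Big| .$$
Symmetrization costs a factor 2. Removing the contractions $\zeta_k$ from the resulting Rademacher sum costs another factor 2, cf. [13, Theorem 4.12]. Hence
$$\mathbb EZ\le4\,\mathbb E\sup_{\|h\|_*\le1}\Big|\sum_{k\in\Omega}\epsilon_k\hat h(k)\Big|\le4\sum_B\mathbb EY_B\le C/L .$$
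For the second inequality, partition $\Omega$ into subsets of the four blocks. By Jensen's inequality, adding terms to a Rademacher sum cannot decrease its expected supremum.

Thus $Z\le1/4$ with probability at least $1-C/L$. By (i), (4), (5) and (9), the sign field satisfies $\lambda|\langle p,\mathcal Dh\rangle|\le\frac14\|h\|_*$. Together with (8) this proves (10). By (7), $\|h\|_*$ vanishes only for constant $h$. □

To verify (ii) we write
$$\sum_{k\in B\setminus\{0\}}\epsilon_k\hat h(k)=\langle P,\mathcal Dh\rangle,\qquad P:=\sum_{k\in B\setminus\{0\}}\epsilon_k\mu_k^{-2}\mathcal D\varphi_k .$$
Let $\Theta:=\sum_{k\in B\setminus\{0\}}\mu_k^{-2}$. Since $\mu_k\ge2|k|/N$ and $|\mathcal D\varphi_k|\le2\mu_k$, Hoeffding's inequality gives
$$\mathbb E\Theta\le Cn^2L,\qquad \mathbb E\|P\|_\infty\le C\sqrt L\;\mathbb E\sqrt\Theta\le CnL .\tag{11}$$

Additive energy has been used for uncertainty principles and signal recovery in [11]. Here it controls the size of $q$.

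**Theorem 3.2.** *Let $d,E$ be the parameters of $\operatorname{supp}\mathcal Dx_0$, and assume (O1) or (O2). There is a constant $C$, depending only on $\rho$, such that for*
$$n\ge C(d+E^{1/3})\log^3N,\qquad\lambda=n\log^2N,$$
*problem $(\mathrm P_{1,\rm TV})$ recovers $x_0$ with probability at least $1-C/\log N$.*

*Proof.* Let $S=\operatorname{supp}\mathcal Dx_0$, $\chi=1_S$ and $R:=(EL)^{1/3}$. Since $E\ge s^2$, the results of Section 2 apply. Every field $p$ on $S$ satisfies
$$N^{-2}\sum_k|\hat p(k)|^4\le CE\|p\|_\infty^4 .\tag{12}$$
To see this, expand $\psi_k^i$ into four exponentials and extend the sum to $k\in(\mathbb Z/2N\mathbb Z)^2$. On $I^2$, the congruence $z+z'\equiv z''+z'''$ modulo $2N$ is an equality.

Let $\|p\|_\infty\le1$. In step $j$ of Algorithm 2.3, omit from $G_jp_{j-1}$ and from $q$ all frequencies with
$$|\hat p_{j-1}(k)|>(3/2)^j8^{1-j}R.$$
Identity (4) remains true. Suppose that $\|p_{j-1}\|_\infty\le8^{1-j}$. By (6) and (12), the maximum norm of the omitted part has conditional expectation at most $C8^{1-j}(3/2)^{-3j}E/R^3$. It therefore exceeds $8^{1-j}/16$ with probability at most $C(3/2)^{-3j}/L$. If it does not, and the estimate of Lemma 2.2 holds, then $\|r_j\|_\infty\le8^{-j}$.

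Summing over $j$, we obtain with probability at least $1-C/L$ a representation with
$$\lambda\|q\|_\infty\le\frac{C\lambda R}{n^2}\sum_j(3/4)^j\le CL^{-2/3}.\tag{13}$$
Applied to the sign field, this proves (i).

For (ii), condition on $B$ and the signs $\epsilon_k$, and represent $1_SP$ on $B'$ in the same way. By (5), (9) and (13), with probability at least $1-C/L$,
$$|\langle P,\mathcal Dh\rangle|\le C\|P\|_\infty\|h\|_*/\lambda\quad\text{for all }h.$$
On the remaining event we use $Y_B\le1/\kappa$. Now (11) yields $\mathbb EY_B\le C/L$, and Proposition 3.1 applies. □

## 4. Images with Curved Edges

Since $E\ge s^2$, Theorem 3.2 never goes below $n=s^{2/3}$. We now reach $\sqrt s$, up to logarithms, for images with curved edges.

Let $\Gamma\subset(0,1)^2$ be a non-empty finite union of simple compact $C^\infty$ arcs with nowhere vanishing curvature. Two arcs may meet only at common endpoints, called vertices, which they must leave in different directions. Let $u$ be constant on each component of $[0,1]^2\setminus\Gamma$, with different values $u_-,u_+$ on the two sides of each arc. Superpositions of ellipses with transversally crossing boundaries are examples.

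As edge profile we take the smoothed step function used in [5],
$$H(t):=\tfrac12\big(1+t+\tfrac1\pi\sin\pi t\big)\qquad(|t|\le1),$$
continued by $0$ on the left and by $1$ on the right. We fix an edge width $\ell>0$, measured in pixels, which may be arbitrarily small.

**Definition 4.1.** An image $x_0$ is a *cartoon image* of $u$ if $x_0(z)=u(z/N)$ for $\operatorname{dist}(z,N\Gamma)\ge\ell$, and
$$x_0(z)=u_-+(u_+-u_-)\,H(\operatorname{sd}_\gamma(z)/\ell)$$
if $z$ is within distance $\ell$ of a dilated arc $N\gamma$. Here $\operatorname{sd}_\gamma$ is the signed distance to $N\gamma$, positive on the side of $u_+$. Pixels within a fixed, sufficiently large distance of the vertices of $N\Gamma$ are exempt and may have any values bounded by $\|u\|_\infty$.

Constants may now depend on $\Gamma$, $u$, $\ell$ and this distance.

**Theorem 4.2.** *Let $x_0$ be a cartoon image, and assume (O1) or (O2). There is a constant $C$, independent of $N$ and $n$, such that for*
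$$n\ge C\sqrt N\log^3N,\qquad\lambda=n\log^2N,$$
*problem $(\mathrm P_{1,\rm TV})$ recovers $x_0$ with probability at least $1-C/\log N$.*

We first construct a sign field whose Fourier transform decays. Then we show that Algorithm 2.3 preserves this decay if the spaces $V$ are chosen properly.

**The sign field.** A function $a$ on $\mathbb Z^2$ has *square root decay* if
$$\Big|\sum_za(z)e^{\mathrm i\theta\cdot z}\Big|\le CN(1+N|\theta|)^{-1/2},\qquad\theta\in[-\pi,\pi]^2 .$$
This property is preserved by finite sums and by bounded changes at boundedly many pixels.

After subdividing, each arc is a graph over one of the axes. By symmetry we consider the graph of $f$ over $[t_0,t_1]$, where $f''\ne0$, and use the coordinates
$$t=z_1/N,\qquad y=z_2-Nf(t).$$

**Lemma 4.3.** *Let $1/N\le\eta\le1$. Let $\beta(t,y)$ be supported on boundedly many squares of side $C\eta$, with weak derivatives of order $j$ bounded by $C\eta^{-j}$ for $0\le j\le3$. Then, for $0\ne\theta\in[-\pi,\pi]^2$,*
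$$\Big|\sum_{z:\ t\in[t_0,t_1]}\beta(t,y)e^{\mathrm i\theta\cdot z}\Big|\le C\sqrt{\eta N/|\theta|}.$$

*Proof.* Poisson summation in $z_2$ turns the sum into
$$\sum_{\tau\in\theta_2+2\pi\mathbb Z}\ \sum_{z_1}\tilde\beta(t,\tau)\,e^{\mathrm i(\theta_1z_1+\tau Nf(z_1/N))},\qquad\tilde\beta(t,\tau):=\int\beta(t,y)e^{\mathrm i\tau y}\,dy .$$
The function $\tilde\beta(\cdot,\tau)$ is supported on boundedly many intervals of length $C\eta$. Two integrations by parts bound its maximum and its total variation by $C\eta(1+\eta|\tau|)^{-2}$.

The second derivative of the phase is comparable to $|\tau|/N$. By van der Corput's estimate [9, Theorem 2.2], the sum of the exponentials over any interval of length at most $C\eta N$ is bounded by
$$C\big(\eta\sqrt{N|\tau|}+\sqrt{N/|\tau|}\big)=C\sqrt{N/|\tau|}\,(1+\eta|\tau|).$$
After partial summation, a frequency $\tau\neq0$ thus contributes at most $C\eta\sqrt{N/|\tau|}\,(1+\eta|\tau|)^{-1}$. The frequencies $\tau\ne\theta_2$ satisfy $|\tau|\ge\pi$ and contribute at most $C\sqrt{\eta N}$ in total.

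For $\tau=\theta_2$ the same bound suffices if $|\theta_1|\le2(1+\|f'\|_\infty)|\theta_2|$. Otherwise the derivative of the phase is monotone, with modulus between $|\theta_1|/2$ and $3\pi/2$. The Kusmin–Landau inequality [9, Theorem 2.1] then bounds the exponential sums by $C\min(N,1/|\theta|)\le C\sqrt{N/|\theta|}$, and partial summation finishes the proof. □

In particular, a fixed smooth compactly supported function of $y$, restricted to $t\in[t_0,t_1]$, has square root decay. So if a set lies within bounded distance of $N\Gamma$, its indicator has a non-negative majorant with square root decay. The row and column sums of the majorant have as Fourier transforms the restrictions of its transform to the axes. Fourier inversion and Parseval's identity therefore give, for such a set,
$$s\le CN,\qquad d\le C\sqrt N,\qquad \sum_{\text{rows and columns}}(\text{number of points})^2\le CNL,\qquad E\le CN^2L.\tag{14}$$

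**Proposition 4.4.** *For a cartoon image there are a set $S$, a sign field $p$ on $S$, and a function $\chi:I^2\to[0,1]$ with $\chi=1$ on $S$, such that $\operatorname{supp}\chi$ lies within bounded distance of $N\Gamma$, and $\chi$, $p$ and $\mathcal Dx_0$ have square root decay.*

*Proof.* Strips of bounded width around different arcs overlap only in boundedly many pixels near the vertices. There we put $\chi=1$ and $p=\mathcal Dx_0/|\mathcal Dx_0|$, with $0/0:=0$. It remains to consider one strip, and we may assume $u_+-u_-=1$.

Put $\delta_0:=0$ and $\xi_i:=\operatorname{sd}_\gamma(z+\delta_i)/\ell$ for $i=0,1,2$. Then
$$\mathcal Dx_0(z)=\Phi(\xi):=\sum_iH(\xi_i)a_i,\qquad a_0:=(-1,-1),\quad a_1:=\delta_1,\quad a_2:=\delta_2 .$$
For large $N$, the point $\xi$ lies in the region $\frac12\le\ell\,|(\xi_1-\xi_0,\xi_2-\xi_0)|\le2$. In this region $\Phi(\xi)=0$ exactly if $\max\xi_i\le-1$ or $\min\xi_i\ge1$.

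Let $\Sigma$ be the union of the six lines $\{\xi_i=\xi_j=\pm1\}$, $i\ne j$. We extend $\Phi/|\Phi|$ to a map $\Psi$ from this region into the unit disc which has bounded support and whose derivatives of order $j\le3$ are bounded by $C\min(1,\operatorname{dist}(\xi,\Sigma))^{-j}$. Since the disc is convex, local extensions can be glued by a partition of unity. Only boundary points of $\{\Phi=0\}$ need attention. By the symmetry $\Phi(-\xi)=-\Phi(\xi)$, we may assume $\max\xi_i=-1$ at such a point.

If only one index $i$ attains the maximum, then $\Phi=H(\xi_i)a_i$ nearby, and we take $\Psi=a_i/|a_i|$.

Otherwise exactly two indices $i,j$ attain it. With $X:=(\xi_i+1,\xi_j+1)$ we have nearby
$$\Phi=H(X_1-1)a_i+H(X_2-1)a_j .$$
The vectors $a_i,a_j$ are linearly independent, and $H$ vanishes at $-1$ to exactly third order from the right. In the sector $\max(X_1,X_2)>|X|/2$ we therefore have $|\Phi|\ge c|X|^3$, while the derivatives of order $k\le3$ are $O(|X|^{3-k})$. This gives the required bounds for $\Phi/|\Phi|$ in the sector. In the two mixed quadrants, $\Phi/|\Phi|$ equals $a_i/|a_i|$ or $a_j/|a_j|$. In the negative quadrant, where $\Phi=0$, we join these two constants by a smooth function of the polar angle which is constant near the bounding rays. This completes the construction of $\Psi$.

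Set $p:=\Psi(\xi)$. This is a sign field supported on a strip of bounded width. Extend the arc slightly, and let $\nu(t)$ be its unit normal. By Taylor's formula, $\ell\xi_i$, as a function of $(t,y)$, converges with all derivatives on bounded sets to
$$\nu(t)\cdot(y\delta_2+\delta_i)\qquad(N\to\infty).$$
The $y$-derivative of this limit does not vanish. The limit of $\ell(\xi_i-\xi_j)$ is $\nu(t)\cdot(\delta_i-\delta_j)$. It is independent of $y$, and its zeros are simple because the curvature is non-zero. Thus the limit of $(\xi_i,\xi_j)$ takes the values $\pm(1,1)$ at finitely many points, with invertible Jacobian at each. By the inverse function theorem, for large $N$ there is a set $\Sigma'$ of boundedly many points such that
$$\operatorname{dist}(\xi(t,y),\Sigma)\ge c\min\big(1,\operatorname{dist}((t,y),\Sigma')\big).$$

A dyadic partition of unity around $\Sigma'$ now splits $p$ into one function as in Lemma 4.3 for each dyadic $\eta\in[1/N,1]$, plus a remainder which affects boundedly many pixels. Since $\sum\sqrt\eta\le C$, and since the Fourier transform of $p$ is trivially at most $CN$, the field $p$ has square root decay.

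For $\mathcal Dx_0=\Phi(\xi)$ we apply the lemma with $\eta=1$. Finally, let $S:=\operatorname{supp}p$, and in each strip let $\chi$ be a smooth cut-off function of $y$ which equals 1 on $S$. □

**Preserving the decay.** Let $\omega(k):=(1+|k|)^{-1/2}$. The product $\psi^i_k\psi^i_l$ is a combination, with bounded coefficients, of exponentials whose frequencies have distance at least $\pi|k-l|/N$ from $2\pi\mathbb Z^2$. Hence
$$|\langle\psi_k^i,\chi\psi_l^i\rangle|\le CN\omega(k-l).\tag{15}$$
For $l\in I^2$ and a field $p$ define
$$\|p\|_{(l)}:=\max\Big(\|p\|_\infty,\ \max_k\frac{|\hat p(k)|}{N\omega(k-l)}\Big).$$

**Lemma 4.5.** *Let $m\ge C\sqrt NL^2$. The two admissible spaces in the definition of $G$ can be chosen, depending only on $\chi$ and $m$, such that for every fixed $l$ and every fixed field $p$ supported on $\operatorname{supp}\chi$,*
$$\|\chi(p-Gp)\|_{(l)}\le\tfrac18\|p\|_{(l)}\quad\text{w.o.p.}$$

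*Proof.* For $0\le a\le N$ let $v_a(j):=\cos(\pi ja/N)$ if $1\le j<N$, and $v_a(0):=1/2$. By the orthogonality of cosines under the trapezoidal rule, the Gram matrix $(M(v_av_{a'}))$ differs in each entry by at most $1/N$ from a diagonal matrix with entries in $\{\frac12,1\}$. So its norm is at most 3, and its principal submatrices of order $K\le N/4$ have eigenvalues at least $1/4$. On the span of any $K$ of the $v_a$ we thus have $\|F\|_\infty^2\le4K\|F\|_{\rm av}^2$. For $K:=\lfloor c_0/(4\varepsilon)\rfloor$ every such span is admissible.

As functions of $j$, the products $\phi_j(t)\phi_j(t')$ and $\tilde\phi_j(t)\tilde\phi_j(t')$ have the form $v_a\pm v_{a'}$. Let $N_a$ count the occurrences of $v_a$ in these products as $(t,z_2),(t',z_2)$ range over all pairs of points of $\operatorname{supp}\chi$ with equal second coordinate. By (14),
$$\sum_aN_a\le CNL .$$
For the first axis, let $V$ be spanned by the $K$ functions $v_a$ with the largest $N_a$. The space for the second axis is defined in the same way.

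Let $\|p\|_{(l)}=1$. The maximum norm is handled by Lemma 2.2 and (14). For $k'\in I^2$, the coefficient $\langle\chi(Gp-p)^i,\psi^i_{k'}\rangle$ equals (2) with
$$F(k)=\hat p^i(k)\,\langle\psi_k^i,\chi\psi^i_{k'}\rangle .$$
Averaging over $k_2$ gives
$$F_1(k_1)=\sum_{z_2,t,t'}p^i(t,z_2)\,(\chi\psi^i_{k'})(t',z_2)\,\phi_{k_1}(t)\phi_{k_1}(t'),$$
again with $\tilde\phi$ if $i=1$. Thus $F_1$ is a combination of the $v_a$ with coefficients of modulus at most $2N_a$.

Remove the $K$ terms which span $V$; they are annihilated by $\Delta_1$ w.o.p. The remaining indices satisfy $N_a\le CNL/K$. So the remainder has maximum norm at most $CNL$, and its $\|\cdot\|_{\rm av}$-norm is at most $CNL/\sqrt K\le CNL\sqrt\varepsilon$. Since $\omega(k'-l)\ge cN^{-1/2}$, Lemma 2.1 gives w.o.p.
$$|\Delta_1F_1|\le C\varepsilon NL\le C\varepsilon\sqrt NL\cdot N\omega(k'-l).$$
The same bound holds for $\Delta_2F_2$.

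For the last term of (2), note that one of $|k-l|$ and $|k-k'|$ is at least $|k'-l|/2$. By (15),
$$|F(k)|\le CN^2\omega(k'-l)\big(\omega(k-l)+\omega(k-k')\big).$$
For a translate of $\omega$, the three norms in (3) are at most $CN^{-1/2}$, $C(L/N)^{1/2}$ and $1$. As $\varepsilon\le N^{-1/2}$, we obtain w.o.p.
$$|(\Delta_1\otimes\Delta_2)F|\le C\varepsilon\sqrt N\cdot N\omega(k'-l).$$
By assumption $\varepsilon\sqrt NL$ is as small as we wish, which proves the lemma. □

*Proof of Theorem 4.2.* Take $S$ and $\chi$ from Proposition 4.4. By (14), the results of Section 2, including (7), apply. Run Algorithm 2.3 with the spaces of Lemma 4.5, which is possible because $m_j\ge n/(8J)$. For any fixed field $p$ on $\operatorname{supp}\chi$ we have $\|p_j\|_{(l)}\le8^{-j}\|p\|_{(l)}$ w.o.p. By (6), the algorithm therefore returns a representation with
$$|q_k|\le C\|p\|_{(l)}\,n^{-2}\mu_kN\omega(k-l).\tag{16}$$

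The sign field satisfies $\|p\|_{(0)}\le C$, and $\mu_kN\omega(k)\le C\sqrt N$. Hence $\lambda\|q\|_\infty\le C\sqrt NL^2/n\le C/L$. This gives condition (i) of Proposition 3.1.

For condition (ii), consider the fields $p^{(l)}:=\chi\mathcal D\varphi_l/\mu_l$, $l\ne0$. By (15) we have $\|p^{(l)}\|_{(l)}\le C$. So w.o.p. all of them have representations $(q^{(l)},r^{(l)})$ on the opposite block $B'$ which satisfy (16). These do not depend on the signs $\epsilon_l$. With sums over $l\in B\setminus\{0\}$, the field $\chi P=\sum_l\epsilon_lp^{(l)}/\mu_l$ satisfies (4) for
$$q:=\sum_l\epsilon_lq^{(l)}/\mu_l,\qquad r:=\sum_l\epsilon_lr^{(l)}/\mu_l .$$
On $S$ we have $|r|\le N^{-17}$ and $(1-\chi)P=0$. By (9), it follows that
$$Y_B\le\|q\|_\infty/\kappa+(\|r\|_\infty+\|P\|_\infty)/\lambda+N^{-10}.\tag{17}$$

Hoeffding's inequality for the signs gives $\mathbb E_\epsilon\|r\|_\infty\le C\sqrt{L\Theta}$. To estimate $q$, note that by Bernstein's inequality, w.o.p. for all $k$,
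$$\sum_l\omega(k-l)^2\le\prod_{i=1,2}\ \sum_{l_i\in\Omega_i}(1+|k_i-l_i|)^{-1/2}\le Cn^2/N .$$
Using $\mu_k^2\le C\mu_l^2+C|k-l|^2/N^2$ and (16), we get
$$\sum_l\frac{|q_k^{(l)}|^2}{\mu_l^2}\le\frac C{n^4}\Big(N^2\sum_l\omega(k-l)^2+N\Theta\Big)\le\frac{CN(n^2+\Theta)}{n^4}.$$
Thus $\mathbb E_\epsilon\|q\|_\infty\le Cn^{-2}\sqrt{LN(n^2+\Theta)}$.

We insert these estimates into (17) and use $Y_B\le1/\kappa$ on the exceptional event. By (11),
$$\mathbb EY_B\le C\big(\sqrt NL/n+nL/\lambda+1/N\big)\le C/L .$$
Proposition 3.1 completes the proof. □

**Remark 4.6.** The recovery is stable. Suppose that an arbitrary noise vector $e'$ is added to $b$. Let $x^\star$ solve either $(\mathrm P_{1,\rm TV})$, in which case we put $\alpha=0$, or the second problem of [20],
$$(\mathrm P_{2,1,\rm TV})\qquad\arg\min_{x,\tilde e}\ \frac1{2\alpha}\|b-Ax-\tilde e\|_2^2+\|\tilde e\|_1+\lambda\|x\|_{\rm TV}.$$
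After minimizing over $\tilde e$, the data term lies between $\|b-Ax\|_1-\alpha|\Omega|/2$ and $\|b-Ax\|_1$. Hence (10) gives $\|x^\star-x_0\|_*\le4\|e'\|_1+\alpha|\Omega|$. Applying (16) with $l=0$ to the coordinate unit fields on $S$, we obtain, under the assumptions and with the probability of Theorem 4.2,
$$\|\mathcal D(x^\star-x_0)\|_\infty\le C(\|e'\|_1+\alpha|\Omega|)/\lambda .$$

## 5. Lower Bounds and Examples

The following bound allows $\lambda$ to be chosen with full knowledge of the image and the data. Let $\|x\|_{\mathcal A}:=N^{-2}\sum_{k\ne0}|\hat x(k)|$.

**Proposition 5.1.** *Let $\rho>0$ and $e(k)\ne0$ for all $k\in O$. The probability that $x_0$ solves $(\mathrm P_{1,\rm TV})$ for some $\lambda>0$ is at most*
$$C\Big(\frac{n\,\|x_0\|_{\mathcal A}}{\|x_0\|_{\rm TV}}+\frac1n\Big),$$
*where $C$ depends only on $\rho$.*

*Proof.* Suppose that $x_0$ is a solution. From $\mathcal J(x_0)\le\mathcal J(0)$ we get $\lambda\|x_0\|_{\rm TV}\le\|Ax_0\|_1$.

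Next, let $h:=\sum_{k\in O}\operatorname{sgn}(e(k))\varphi_k$. By orthogonality, the data term has derivative $-N^2|O|$ at $x_0$ in the direction $h$. Moreover $\|h\|_{\rm TV}\le N\|\mathcal Dh\|_2\le N^2\sqrt{8|O|}$. Hence
$$\sqrt{|O|/8}\le\lambda\le\|Ax_0\|_1/\|x_0\|_{\rm TV}.$$
By Chebyshev's inequality for $|\Omega_1|$, $|\Omega_2|$ and then $|O|$, we have $|O|\ge\rho n^2/16$ except with probability $C/n$. Since $\mathbb E\|Ax_0\|_1=n^2\|x_0\|_{\mathcal A}$, Markov's inequality gives the assertion. □

**Cartoon images.** By Proposition 4.4 and (1), we have $|\hat x_0(k)|\le CN^2|k|^{-3/2}$, so $\|x_0\|_{\mathcal A}\le C\sqrt N$. Also $\|x_0\|_{\rm TV}\ge cN$. If $n\to\infty$ and $n=o(\sqrt N)$, then under the assumptions of Proposition 5.1 every $\lambda$ fails with probability tending to one. The condition of Theorem 4.2 is therefore sharp up to the factor $\log^3N$.

**The Shepp–Logan phantom.** The bounds (14) use neither the edge profile nor the way in which the arcs meet. They hold for every image whose gradient is supported within bounded distance of the $N$-fold dilates of finitely many fixed arcs of non-vanishing curvature. This includes the point-sampled phantom. By Theorem 3.2, each such image is recovered under (O1) or (O2), with probability at least $1-C/\log N$, if
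$$n\ge CN^{2/3}\log^{10/3}N .$$
We do not know whether the exponent $1/2$ holds for all these images.

**A diagonal line.** Let $x_0$ be the indicator of $\{(t,t):0\le t<a\}$, where $2\le a\le N$. Then $d\le3$, $s\le3a$, $E^{1/3}\le3a$ and $\|x_0\|_{\rm TV}\ge ca$. Summing geometric series gives $|\hat x_0(k)|\le CN/(1+|k_1-k_2|)$, so $\|x_0\|_{\mathcal A}\le CL$. For clean data, $n\ge C\sqrt a\log^2N$ suffices by Theorem 2.5. With outliers, Proposition 5.1 requires $n\gtrsim a/\log N$. Thus the term $E^{1/3}$ in Theorem 3.2 is attained up to logarithms, and it cannot be replaced by $\sqrt s$.

**The terms $d$ and $\sqrt s$.** On the images supported on a given set of pixels, $A$ has rank at most $|\Omega_1||\Omega_2|$. If these pixels lie in one row or column, the rank is at most $\max_i|\Omega_i|$. When the rank is smaller than the number of pixels, no measurable decoder recovers more than a null set of these images. So neither term can be dropped from Theorem 2.5.
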